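\documentclass[a4paper,pra,twocolumn,notitlepage,longbibliography]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Mg}{\mathrm{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Causal Bounds from Markov Monogamy: Quantifying non-Markovianity with Pairwise Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pairwise mutual informations of a Markov chain obey data processing and monogamy inequalities. Capela, C\'eleri, Modi and Chaves showed, for one monogamy inequality at each of the lengths $n=4,6,8,10$, that the size of a violation is a lower bound on the causal influences that bypass the chain. Here we find the optimal bound of this kind for every even length and for the monogamy inequality of every permutation. The violation is at most the width of the permutation times the relative entropy distance $\cN$ from Markov chains, and a process that remembers a single bit attains equality. We then ask how small $\cN$ can be when all pairwise mutual informations, and nothing else, are prescribed. For $n\geq3$ and finite alphabets of unrestricted size, the infimum lies between $\eps$ and $(2n-4)\eps$, where $\eps$ solves a linear program with $O(n^2)$ variables and constraints. Both constants are optimal for $n\geq6$, and no fixed finite list of linear information inequalities, of Shannon type or not, improves the order of this factor. The lower bounds also hold for von Neumann entropies, with $\cN$ read as a sum of conditional mutual informations.
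\end{abstract}

\maketitle

\section{Introduction}

Markov chains are the usual first model for a system that evolves at random, whether in statistical physics, communication or causal inference. They describe a system whose next state depends on its history only through its current state. For a process $X_1,\dots,X_n$ this means
\begin{equation}
\label{markov}
p(x_i|x_1,\dots,x_{i-1})=p(x_i|x_{i-1}),\qquad i=3,\dots,n.
\end{equation}
Real processes seldom obey \eqref{markov} exactly, so one would like to know how much memory they have. The joint distribution of a long process is usually out of experimental reach, while the mutual informations $I_{i,j}=I(X_i:X_j)$ are far easier to estimate. How much memory can these numbers certify?

Capela, C\'eleri, Modi and Chaves \cite{capela2020} approached this question through the entropic marginal problem \cite{fritz2013,chaves2014}. For $n=2m$ they considered the gap
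\begin{equation}
\label{Mn}
\Mg_n=I_{1,m+1}+\sum_{i=2}^{m}I_{i,n+2-i}-\sum_{i=1}^{m}I_{i,n+1-i},
\end{equation}
where we take the indices from the cases they display explicitly. For $n=4,6,8,10$ they proved the monogamy inequality $\Mg_n\leq0$ for Markov chains. At the same lengths they showed that, in an arbitrary process, $\Mg_n$ is a lower bound on the sum of the non-Markovian causal influences. Longer chains were left open. The same authors later conjectured one monogamy inequality for each permutation of $m$ objects, together with a counterpart for coherent information, and verified both for $m\leq4$ \cite{capela2022}. The quantum statement is still listed as open in Ref.~\cite{capela2026}.

For exact Markov chains these questions yield to known tools. Kawabata and Yeung described the entropies of such chains completely \cite{kawabata1992}; see Refs.~\cite{yeung2019,ke2026} for other Markov fields. As we recall below, the conjectured inequalities follow from the case of four variables by a standard rearrangement. The causal bound is a different matter, because it concerns processes that are \emph{not} Markovian. A sum of four-variable bounds can count the same influence many times, and for $\Mg_n$ this argument loses a factor $m-1$.

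We obtain the optimal causal bound for every even length and every permutation. The coefficient is the width of the permutation, the largest number of indices that it carries upwards across a cut. This equals one for $\Mg_n$, so the bound of Ref.~\cite{capela2020} holds at all even lengths, while for other permutations it can be as large as $\lfloor n/4\rfloor$. We then treat all linear inequalities for the $I_{i,j}$ of Markov chains at once, and prove a converse. If the alphabets are unrestricted, the largest normalized violation determines the least memory needed to explain the data within a factor $2n-4$. This factor is exact for $n\geq6$, and a factor of order $n$ remains for the bounds derived from any fixed finite list of linear information inequalities.

Section~\ref{sec:tools} collects the entropic tools. Section~\ref{sec:mono} introduces the general monogamy inequalities, and Sec.~\ref{sec:causal} gives their optimal causal bounds. The converse and its optimality are the subject of Sec.~\ref{sec:beyond}. We discuss the results in Sec.~\ref{sec:discussion}, and give the longer proofs in the Appendix.

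\section{Total correlation, causal influences and the Markov cone}
\label{sec:tools}

All random variables take finitely many values, and logarithms are in base two. We regard $X_0$ and $X_{n+1}$ as constants, so that $I_{0,j}=I_{i,n+1}=0$. Other arrays indexed by pairs of times get the same boundary values.

The total correlation of the process is $\cT=\sum_iH(X_i)-H(X_1,\dots,X_n)$. If the variables are listed in any order, not necessarily that of time, the chain rule gives
\begin{equation}
\label{chain}
\cT=\sum_{k}I(X_k:\text{variables listed before }X_k).
\end{equation}
We measure non-Markovianity by
\begin{align}
\label{N}
\cN&=\sum_{i=3}^nI(X_1,\dots,X_{i-2}:X_i|X_{i-1})\notag\\
&=\cT-\sum_{i=1}^{n-1}I_{i,i+1}.
\end{align}
This is the minimum of the relative entropy $D(p\|p')$ over Markov chains $p'$ \cite{chow1968}.

The link with causality is the one used in Ref.~\cite{capela2020}. Let $\cC_i$ be the strength of the direct influence of $(X_1,\dots,X_{i-2})$ on $X_i$. We assume only that $\cC_i\geq I(X_1,\dots,X_{i-2}:X_i|X_{i-1})$, a property of the measure of Janzing \emph{et al.} \cite{janzing2013}. Then
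\begin{equation}
\label{causal}
\sum_{i=3}^n\cC_i\geq\cN,
\end{equation}
so every lower bound on $\cN$ is a causal bound.

We will use strong subadditivity mostly in the form
\begin{equation}
\label{two}
I(X:U,V)\geq I(X:U)+I(X:V)-I(U:V),
\end{equation}
whose two sides differ by $I(U:V|X)$. It bounds each term of \eqref{chain} by pairwise data, once we choose two variables listed earlier. With only one earlier variable per term, one obtains the spanning tree bound of Chow and Liu \cite{chow1968}.

A first consequence is that $\cN$ cannot increase when we pass to a subsequence. Deleting $X_k$ lowers it by
\begin{equation}
\label{delete}
I(X_k:\text{all others})-I_{k-1,k}-I_{k,k+1}+I_{k-1,k+1}\geq0.
\end{equation}
All lower bounds below may therefore be applied to subsequences.

Let $\cK_n$ be the set of arrays $(Q_{i,j})_{i<j}$ that occur as the pairwise mutual informations of a Markov chain. We call it the Markov cone. It is described exactly by
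\begin{equation}
\label{cone}
Q_{i,j}+Q_{i-1,j+1}\geq Q_{i-1,j}+Q_{i,j+1}
\end{equation}
for $1\leq i<j\leq n$. This follows from Ref.~\cite{kawabata1992}, and a short derivation is included in the Appendix.

\section{Monogamy inequalities for any even length}
\label{sec:mono}

Let $n=2m$ with $m\geq2$, and number the variables outwards from the middle:
\begin{gather*}
A_a=X_{m+1-a},\qquad B_b=X_{m+b},\\
F_{a,b}=I(A_a:B_b),\qquad 1\leq a,b\leq m.
\end{gather*}
For a doubly stochastic $m\times m$ matrix $S$, define the monogamy gap and the \emph{width} by
\begin{align}
\Mg_S&=\sum_{a,b}S_{a,b}F_{a,b}-\sum_aF_{a,a},\label{MS}\\
w(S)&=\max_{1\leq k<m}\ \sum_{a\leq k<b}S_{a,b}.\label{width}
\end{align}
If $S$ is the matrix of a permutation $f$, then $\Mg_S=\sum_a(F_{a,f(a)}-F_{a,a})$ and
\begin{equation*}
w(S)=\max_k\#\{a\leq k:f(a)>k\}.
\end{equation*}
The gap $\Mg_n$ belongs to the cyclic shift $f(a)=a+1$ (mod $m$), which has width one.

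For $1\leq a,b<m$, put
\begin{align*}
\alpha_{a,b}&=F_{a,b}-F_{a+1,b}-F_{a,b+1}+F_{a+1,b+1},\\
c_{a,b}&=\min(a,b)-\sum_{a'\leq a,\,b'\leq b}S_{a',b'}.
\end{align*}
Summation by parts (see the Appendix) shows that, for any real matrix $F$,
\begin{equation}
\label{parts}
\Mg_S=-\sum_{a,b=1}^{m-1}c_{a,b}\,\alpha_{a,b},\qquad 0\leq c_{a,b}\leq w(S).
\end{equation}
A Markov chain has $\alpha_{a,b}\geq0$ by \eqref{cone}, and hence $\Mg_S\leq0$. For permutations this is Conjecture~1 of Ref.~\cite{capela2022}. The reasoning is the classical rearrangement argument for Monge arrays \cite{hoffman1963}.

The same identity covers quantum Markov processes. Let the states $\rho_m,\dots,\rho_1,\sigma_1,\dots,\sigma_m$ be obtained from one another, in this order, by quantum channels. Let $F_{a,b}$ now be the coherent information $I_c$ of $\rho_a$ through the composite channel leading to $\sigma_b$. Theorem~1 of Ref.~\cite{capela2022} states that, for every state $\rho$ and composable channels $\Lambda_1,\Lambda_2,\Lambda_3$,
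\begin{multline*}
I_c(\rho;\Lambda_3\Lambda_2\Lambda_1)+I_c(\Lambda_1\rho;\Lambda_2)\\
\geq I_c(\rho;\Lambda_2\Lambda_1)+I_c(\Lambda_1\rho;\Lambda_3\Lambda_2).
\end{multline*}
Applied to $\rho_{a+1}\to\rho_a\to\sigma_b\to\sigma_{b+1}$, it says that $\alpha_{a,b}\geq0$. Equation~\eqref{parts} then gives $\Mg_S\leq0$, which proves Conjecture~2 of that paper.

\section{Optimal causal bounds for the monogamy inequalities}
\label{sec:causal}

We return to mutual informations and drop the Markov assumption. All the gaps $\Mg_S$ are controlled by a single witness,
\begin{align}
\label{Phi}
\Phi={}&F_{m,m}-F_{1,1}+\sum_{k=1}^{m-1}\max_{b\geq k}\,(F_{k,b}-F_{k+1,b})\notag\\
&+\sum_{k=1}^{m-1}\max_{a>k}\,(F_{a,k}-F_{a,k+1}),
\end{align}
which takes $O(n^2)$ operations to evaluate.

\begin{theorem}
\label{thm:width}
For every process of even length $n=2m\geq4$ and every doubly stochastic $m\times m$ matrix $S$,
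\begin{equation}
\label{main}
\Mg_S\leq w(S)\,\Phi,\qquad 0\leq\Phi\leq\cN.
\end{equation}
In particular,
\begin{equation}
\label{maincausal}
\Mg_S\leq w(S)\,\cN\leq w(S)\sum_{i=3}^n\cC_i.
\end{equation}
For each $S$ there is a process of binary variables with $\cN=1$ and $\Mg_S=w(S)$, so the coefficient of $\cN$ cannot be lowered.
\end{theorem}

The cyclic shift gives $\Mg_n\leq\sum_i\cC_i$ for all even $n\geq4$.

To prove $\Phi\leq\cN$, we list the variables from the two ends of the process towards the middle and use \eqref{two} once for each variable after the first two. No influence is then counted twice. To prove the first inequality in \eqref{main}, we slice the coefficients $c_{a,b}$ into level sets. The sum of $-\alpha_{a,b}$ over each level set telescopes to at most $\Phi$, and the levels range from $0$ to $w(S)$. The details are in the Appendix, and equality is verified in the first example below.

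The proof of \eqref{main} needs only chain rules and strong subadditivity. It therefore applies to the von Neumann entropies of any finite-dimensional $n$-partite state \cite{lieb1973}, with $\cN$ defined by \eqref{N}.

\subsection{Examples of saturation}

\noindent
\textbf{One remembered bit.}
Let $k$ attain the maximum in \eqref{width}, and let $Z$ be a uniform bit. Set
\begin{equation*}
A_1=\dots=A_k=Z=B_{k+1}=\dots=B_m,
\end{equation*}
and let the other variables be zero. The only nonzero term of the conditional sum in \eqref{N} comes from $B_{k+1}$, where the bit reappears, so $\cN=1$. We have $F_{a,b}=1$ if $a\leq k<b$, and $F_{a,b}=0$ otherwise. Thus $\Mg_S=w(S)$.

This process needs only one arrow outside the chain, $A_1\to B_{k+1}$. Cutting it and feeding in an independent bit changes the distribution by one bit of relative entropy, which is the strength assigned to it in Ref.~\cite{janzing2013}. For that measure both inequalities in \eqref{maincausal} are saturated.

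\vspace{0.2cm}
\noindent
\textbf{An inequality of width two.}
For $n=8$ and $f(a)=5-a$, Theorem~\ref{thm:width} reads
\begin{multline*}
I_{1,5}+I_{2,6}+I_{3,7}+I_{4,8}\\
\leq I_{1,8}+I_{2,7}+I_{3,6}+I_{4,5}+2\cN.
\end{multline*}
Equality holds when $X_3=X_4=X_7=X_8=Z$ and the other variables vanish. The coefficient one found in Ref.~\cite{capela2020} therefore does not extend to all the inequalities of Ref.~\cite{capela2022}.

\vspace{0.2cm}
\noindent
\textbf{A delayed echo.}
Let $m$ be even, let $X_1,\dots,X_m$ be independent uniform bits, and put $X_{m+i}=X_i$. Then $\cN=m$, and $F_{a,b}$ is one if $a+b=m+1$ and zero otherwise. Both maxima in \eqref{Phi} equal one for $k\leq m/2$ and zero for $k>m/2$. Hence $\Phi=m$, and the witness certifies all the memory of the process.

By comparison, the gap \eqref{Mn} is at most two on every subsequence. All but one of its positive terms belong to strictly nested pairs of times, and at most one of these pairs can have separation $m$.

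\section{Causal bounds beyond monogamy}
\label{sec:beyond}

Suppose that the whole array $I=(I_{i,j})_{i<j}$ is known. The most that it can certify is
\begin{equation*}
\cN_*(I)=\inf\{\cN:\ I(X_i:X_j)=I_{i,j}\text{ for all }i<j\}.
\end{equation*}
The infimum runs over processes on arbitrary finite alphabets, and the entropies $H(X_i)$ are not prescribed. We compare it with
\begin{multline}
\label{eps}
\eps(I)=\min\{\eps\geq0:\ \text{some }Q\in\cK_n\text{ satisfies}\\
Q_{i,j}\leq I_{i,j}\leq Q_{i,j}+\eps\ \text{ for all }i<j\}.
\end{multline}
By \eqref{cone}, this is a linear program with $O(n^2)$ variables and constraints. It is feasible for every nonnegative array, since $Q=0$ is allowed.

The dual program explains its meaning. Consider the inequalities $\sum\lambda_{i,j}I_{i,j}\geq\sum\nu_{i,j}I_{i,j}$ with $\lambda,\nu\geq0$ that hold for all Markov chains, normalized by $\sum\nu_{i,j}\leq1$. Then
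\begin{equation}
\label{dual}
\eps(I)=\max_{\lambda,\nu}\sum_{i<j}(\nu_{i,j}-\lambda_{i,j})I_{i,j}
\end{equation}
is the largest violation of any of them.

\begin{theorem}
\label{thm:twosided}
Let $n\geq3$. Every nonnegative array $I$ is realized by some process, and
\begin{equation}
\label{twosided}
\eps(I)\leq\cN_*(I)\leq(2n-4)\,\eps(I).
\end{equation}
The first constant is optimal for all $n\geq3$, and the second for all $n\geq6$.
\end{theorem}

The first inequality is a stability statement. The pairwise mutual informations of any process lie within $\cN$ of those of an exact Markov chain, possibly on other alphabets. The error has no further dependence on the length or on the alphabets. By \eqref{dual}, every linear inequality for the $I_{i,j}$ of Markov chains thus acquires a causal interpretation. The proof of $\eps(I)\leq\cN$ again uses only strong subadditivity, and holds for quantum states.

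For the second inequality we must build a process that accounts for the remainder $I-Q$. Giving each pair of times its own shared variable can cost order $n^2\eps$. Applebaum and Arkis showed that, for long secrets, an arbitrary pattern of authorized pairs can be implemented with shares only a constant factor longer than the secret \cite{applebaum2018}. We use this idea of amortization. Our construction, based on commuting and anticommuting sign operators, gives exact mutual informations and the optimal constant.

\subsection{Examples attaining the two bounds}

\noindent
\textbf{One skipped step.}
Let $I_{1,3}=1$ and let all other entries vanish. Any $Q$ in \eqref{eps} has $Q_{1,3}\leq Q_{1,2}=0$, so $\eps(I)=1$. The process with $X_1=X_3$ a uniform bit and all other variables constant has $\cN=1$. Hence $\cN_*(I)=\eps(I)$.

\vspace{0.2cm}
\noindent
\textbf{Two bits at almost every step.}
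For $n\geq6$, set
\begin{equation*}
I_{1,k}=I_{2,k}=1\quad(4\leq k\leq n),\qquad I_{3,5}=I_{3,6}=1,
\end{equation*}
and let all other entries vanish. Since every $I_{i,i+1}$ is zero, data processing forces $Q=0$, and so $\eps(I)=1$. In any process with these data, list the variables in the order $1,2,4,5,\dots,n,3$. Apply \eqref{two} to each $X_k$, $k\geq4$, with $(U,V)=(X_1,X_2)$, and to $X_3$ with $(U,V)=(X_5,X_6)$. Each of these $n-2$ terms of \eqref{chain} is at least two. Thus $\cN=\cT\geq2n-4$, and $\cN_*(I)=(2n-4)\eps(I)$.

\subsection{Limits of finite lists of inequalities}

One might hope to approximate $\cN_*$ much better by optimizing over the whole Shannon cone, as is done for a related maximum entropy problem in Ref.~\cite{martin2016}. One could also add non-Shannon inequalities, such as that of Zhang and Yeung \cite{zhang1998}. In the worst case, neither step changes the order of the factor in \eqref{twosided}.

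Let $\cL$ be a finite list of homogeneous linear entropy inequalities that hold for all random variables, including $I(U:V|W)\geq0$. A function $h$ on the subsets of $\{1,\dots,n\}$, with $h(\emptyset)=0$, \emph{obeys} $\cL$ if each inequality holds whenever its variables are replaced by arbitrary subsets. Here a joint entropy is read as $h$ of the union. Let $\cN_{\cL}(I)$ be the least value of \eqref{N} among the functions that obey $\cL$ and have pairwise mutual informations $I$. No linear combination of instances of $\cL$ can certify more than $\cN_{\cL}(I)$. Our proofs give
\begin{equation*}
\eps(I)\leq\cN_{\cL}(I)\leq\cN_*(I)\leq(2n-4)\,\eps(I).
\end{equation*}

\begin{theorem}
\label{thm:finite}
For every such finite list $\cL$ there are constants $\kappa_1,\kappa_2>0$ with the following property. For all sufficiently large $n$, some nonnegative array $I$ satisfies
\begin{equation*}
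\cN_{\cL}(I)\leq\kappa_1,\qquad \cN_*(I)\geq\kappa_2\,n.
\end{equation*}
\end{theorem}

This contrasts with exact Markov chains, for which the Shannon inequalities are complete \cite{kawabata1992,yeung2019}. The proof starts from Mat\'u\v{s}'s theorem that four variables already need infinitely many inequalities \cite{matus2007}. We encode a forbidden entropy vector in pairwise data and repeat each variable many times. The list $\cL$ treats the repetitions as identical copies, which cost nothing. An actual process must spend a fixed amount of memory on every round of repetitions.

\section{Discussion}
\label{sec:discussion}

We have studied how much non-Markovianity can be inferred from pairwise mutual informations, and reached three conclusions.

First, the monogamy inequality of each permutation, or more generally of each doubly stochastic matrix, has a causal bound whose optimal coefficient is its width. This removes the restriction $n\leq10$ from Ref.~\cite{capela2020} and gives a sharp quantitative form of the classical conjecture of Ref.~\cite{capela2022}. There is no need to search over permutations, since the witness $\Phi$ dominates all of these bounds.

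Second, the connection between violations and memory works in both directions. With unrestricted alphabets, data whose largest normalized violation is $\eps$ require $\cN\geq\eps$, and can be reproduced with $\cN$ at most $(2n-4)\eps$ plus an arbitrarily small amount.

Third, a loss of order $n$ is unavoidable in the worst case for any fixed finite list of linear information inequalities. Non-Shannon inequalities add nothing to the description of Markov chains, but they can greatly improve a bound on the distance from them.

Several questions remain. We have not found the optimal coefficient for an arbitrary inequality of the Markov cone. The construction behind Theorem~\ref{thm:twosided} uses very large alphabets, and fixing the alphabet may allow more memory to be certified. For coherent information we have obtained only the monogamy inequalities themselves. Relating their violation to the memory of a quantum process is a natural next step.

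\begin{thebibliography}{99}

\bibitem{capela2020}
M.~Capela, L.~C. C\'eleri, K.~Modi, and R.~Chaves, Monogamy of temporal correlations: Witnessing non-Markovianity beyond data processing, Phys. Rev. Research \textbf{2}, 013350 (2020), arXiv:1910.04236.

\bibitem{fritz2013}
T.~Fritz and R.~Chaves, Entropic inequalities and marginal problems, IEEE Trans. Inf. Theory \textbf{59}, 803 (2013).

\bibitem{chaves2014}
R.~Chaves, L.~Luft, T.~O. Maciel, D.~Gross, D.~Janzing, and B.~Sch\"olkopf, Inferring latent structures via information inequalities, arXiv:1407.2256 (2014).

\bibitem{capela2022}
M.~Capela, L.~C. C\'eleri, R.~Chaves, and K.~Modi, Quantum Markov monogamy inequalities, Phys. Rev. A \textbf{106}, 022218 (2022), arXiv:2108.11533.

\bibitem{capela2026}
M.~Capela, Higher-order quantum information inequalities and error-correction of non-Markovian noise, arXiv:2611.05541 (2026), Appendix~D.

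\bibitem{kawabata1992}
T.~Kawabata and R.~W. Yeung, The structure of the $I$-measure of a Markov chain, IEEE Trans. Inf. Theory \textbf{38}, 1146 (1992).

\bibitem{yeung2019}
R.~W. Yeung, A.~Al-Bashabsheh, C.~Chen, Q.~Chen, and P.~Moulin, On information-theoretic characterizations of Markov random fields and subfields, arXiv:1608.03697.

\bibitem{ke2026}
H.~Ke and Q.~Chen, Shannon-tightness of Markov random fields, arXiv:2612.28073 (2026).

\bibitem{chow1968}
C.~K. Chow and C.~N. Liu, Approximating discrete probability distributions with dependence trees, IEEE Trans. Inf. Theory \textbf{14}, 462 (1968).

\bibitem{janzing2013}
D.~Janzing, D.~Balduzzi, M.~Grosse-Wentrup, and B.~Sch\"olkopf, Quantifying causal influences, Ann. Statist. \textbf{41}, 2324 (2013).

\bibitem{hoffman1963}
A.~J. Hoffman, On simple linear programming problems, in \emph{Convexity}, Proc. Sympos. Pure Math., Vol.~7 (AMS, 1963), p.~317.

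\bibitem{lieb1973}
E.~H. Lieb and M.~B. Ruskai, Proof of the strong subadditivity of quantum-mechanical entropy, J. Math. Phys. \textbf{14}, 1938 (1973).

\bibitem{applebaum2018}
B.~Applebaum and B.~Arkis, On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate, in \emph{Theory of Cryptography, TCC 2018} (Springer, 2018).

\bibitem{martin2016}
E.~A. Martin \emph{et al.}, Nonparametric maximum entropy estimation on information diagrams, arXiv:1601.00336 (2016).

\bibitem{zhang1998}
Z.~Zhang and R.~W. Yeung, On characterization of entropy function via information inequalities, IEEE Trans. Inf. Theory \textbf{44}, 1440 (1998).

\bibitem{matus2007}
F.~Mat\'u\v{s}, Infinitely many information inequalities, in \emph{Proc. IEEE Int. Symp. Information Theory} (2007), p.~41.

\bibitem{yeung2008}
R.~W. Yeung, \emph{Information Theory and Network Coding} (Springer, 2008), Theorem~15.5.

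\bibitem{chan2003}
T.~H. Chan, Balanced information inequalities, IEEE Trans. Inf. Theory \textbf{49}, 3261 (2003).

\end{thebibliography}

\onecolumngrid
\appendix
\section*{Appendix}

\subsection{Derivation of the Markov cone}

For an arbitrary process and $i<j$, define
\begin{equation*}
J_{i,j}=I(X_1,\dots,X_i:X_j,\dots,X_n).
\end{equation*}
This array is nondecreasing in $i$ and nonincreasing in $j$. Two applications of the chain rule give
\begin{equation}
\label{Jcone}
J_{i,j}-J_{i-1,j}-J_{i,j+1}+J_{i-1,j+1}=I(X_i:X_j|X_1,\dots,X_{i-1},X_{j+1},\dots,X_n)\geq0.
\end{equation}
The second expression in \eqref{N} shows that
\begin{equation*}
\cN(X_1,\dots,X_i,X_j,\dots,X_n)=\cN(X_1,\dots,X_i)+\cN(X_j,\dots,X_n)+J_{i,j}-I_{i,j}.
\end{equation*}
The left side is at most $\cN$ by \eqref{delete}, and the first two terms on the right are nonnegative. Since mutual information is monotone in its arguments, we obtain
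\begin{equation}
\label{IJ}
I_{i,j}\leq J_{i,j}\leq I_{i,j}+\cN.
\end{equation}
For a Markov chain $\cN=0$, so $I=J$, and \eqref{cone} follows from \eqref{Jcone}.

Conversely, suppose that $Q$ satisfies \eqref{cone}. Choose independent variables $U_{s,t}$, $1\leq s<t\leq n$, with
\begin{equation*}
H(U_{s,t})=Q_{s,t}-Q_{s-1,t}-Q_{s,t+1}+Q_{s-1,t+1},
\end{equation*}
and let $X_k=(U_{s,t}:s\leq k\leq t)$. Each component of $X_k$ either belongs to $X_{k-1}$ or appears for the first time, so the process is Markovian. Its mutual informations are $\sum_{s\leq i,\,t\geq j}H(U_{s,t})=Q_{i,j}$.

\subsection{Derivation of the monogamy identity}

We prove \eqref{parts}. The matrix $W_{a,b}=\delta_{a,b}-S_{a,b}$ has zero row and column sums, and $c_{a,b}=\sum_{a'\leq a,\,b'\leq b}W_{a',b'}$. Exchanging the order of summation,
\begin{equation*}
\sum_{a,b=1}^{m-1}c_{a,b}\,\alpha_{a,b}
=\sum_{a',b'=1}^{m}W_{a',b'}\,(F_{a',b'}-F_{m,b'}-F_{a',m}+F_{m,m})
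=\sum_{a',b'=1}^{m}W_{a',b'}F_{a',b'}=-\Mg_S.
\end{equation*}
Because the rows and columns of $S$ sum to one,
\begin{equation}
\label{cformula}
c_{a,b}=\sum_{a'\leq a,\ b'>b}S_{a',b'}\quad(a\leq b),\qquad\qquad
c_{a,b}=\sum_{a'>a,\ b'\leq b}S_{a',b'}\quad(a\geq b).
\end{equation}
Hence $c_{a,b}\geq0$. Moreover, $c_{k,b}$ is nonincreasing in $b$ for $b\geq k$, and $c_{a,k}$ is nonincreasing in $a$ for $a\geq k$. The largest coefficient is therefore $\max_kc_{k,k}=w(S)$.

\subsection{Proof of the optimal causal bound (Theorem~\ref{thm:width})}

For $k=1,\dots,m-1$, choose indices $b_k\in\{k,\dots,m\}$ and $a_k\in\{k+1,\dots,m\}$, and put
\begin{equation*}
\Phi(\mathbf a,\mathbf b)=F_{m,m}-F_{1,1}+\sum_{k=1}^{m-1}\big(F_{k,b_k}-F_{k+1,b_k}+F_{a_k,k}-F_{a_k,k+1}\big).
\end{equation*}
The witness $\Phi$ is the maximum over these choices. The choice $b_k=k$, $a_k=k+1$ gives zero, so $\Phi\geq0$.

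\emph{The bound $\Phi\leq\cN$.} List the variables in the order
\begin{equation*}
B_m,\ A_m,\ B_{m-1},\ A_{m-1},\ \dots,\ B_1,\ A_1.
\end{equation*}
The term of $A_m$ in \eqref{chain} is $F_{m,m}$. For $k<m$, both $B_{k+1}$ and $A_{a_k}$ precede $B_k$, because $a_k>k$. Both $A_{k+1}$ and $B_{b_k}$ precede $A_k$, because $b_k\geq k$. By \eqref{two},
\begin{align*}
I(B_k:\text{earlier variables})&\geq I(B_k:B_{k+1})+F_{a_k,k}-F_{a_k,k+1},\\
I(A_k:\text{earlier variables})&\geq I(A_k:A_{k+1})+F_{k,b_k}-F_{k+1,b_k}.
\end{align*}
Insert these bounds in \eqref{chain} and subtract
\begin{equation*}
\sum_{i=1}^{n-1}I_{i,i+1}=F_{1,1}+\sum_{k=1}^{m-1}\big[I(A_k:A_{k+1})+I(B_k:B_{k+1})\big].
\end{equation*}
The result is $\cN\geq\Phi(\mathbf a,\mathbf b)$, for every choice of the indices.

\emph{The bound $\Mg_S\leq w(S)\Phi$.} For $t>0$, let $D_t$ be the set of $(a,b)\in\{1,\dots,m-1\}^2$ with $c_{a,b}\geq t$. By the monotonicity noted after \eqref{cformula}, there are indices $a_k,b_k$ in the ranges above such that $D_t$ is the disjoint union of the possibly empty segments
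\begin{equation*}
\{(k,b):k\leq b<b_k\},\qquad\{(a,k):k<a<a_k\},\qquad k=1,\dots,m-1.
\end{equation*}
On each segment the sum telescopes:
\begin{align*}
\sum_{b=k}^{b_k-1}\alpha_{k,b}&=(F_{k,k}-F_{k+1,k})-(F_{k,b_k}-F_{k+1,b_k}),\\
\sum_{a=k+1}^{a_k-1}\alpha_{a,k}&=(F_{k+1,k}-F_{k+1,k+1})-(F_{a_k,k}-F_{a_k,k+1}).
\end{align*}
When we add both lines over $k$, the first parentheses sum to $F_{1,1}-F_{m,m}$. Thus $-\sum_{D_t}\alpha_{a,b}=\Phi(\mathbf a,\mathbf b)\leq\Phi$. By \eqref{parts},
\begin{equation*}
\Mg_S=\int_0^{w(S)}\Big(-\sum_{(a,b)\in D_t}\alpha_{a,b}\Big)\,dt\leq w(S)\,\Phi.
\end{equation*}
This proves \eqref{main}, and \eqref{causal} gives \eqref{maincausal}. The first example of Sec.~\ref{sec:causal} proves optimality. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:twosided}}

Given a process, let $\varphi(x)=\max(x-\cN,0)$ and $Q_{i,j}=\varphi(J_{i,j})$. Since $\varphi(0)=0$, this respects the boundary convention. From \eqref{IJ} and $I_{i,j}\geq0$ we get
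\begin{equation*}
Q_{i,j}\leq I_{i,j}\leq J_{i,j}\leq Q_{i,j}+\cN.
\end{equation*}
To see that $Q\in\cK_n$, write $x=J_{i,j}$, $y=J_{i-1,j}$, $z=J_{i,j+1}$ and $v=J_{i-1,j+1}$. We have $y,z\geq v$, and $x\geq y+z-v$ by \eqref{Jcone}. As $\varphi$ is nondecreasing and convex,
\begin{equation*}
\varphi(x)-\varphi(y)\geq\varphi(y+z-v)-\varphi(y)\geq\varphi(z)-\varphi(v).
\end{equation*}
This is \eqref{cone} for $Q$. Hence $\eps(I)\leq\cN$. \qed

For \eqref{dual}, attach multipliers $\lambda_{i,j},\nu_{i,j}\geq0$ to the two constraints in \eqref{eps}. The Lagrangian is
\begin{equation*}
\eps\Big(1-\sum\nu_{i,j}\Big)+\sum(\lambda_{i,j}-\nu_{i,j})Q_{i,j}+\sum(\nu_{i,j}-\lambda_{i,j})I_{i,j}.
\end{equation*}
Its infimum over $\eps\geq0$ and $Q\in\cK_n$ is finite exactly when $\sum\nu_{i,j}\leq1$ and $\sum(\lambda_{i,j}-\nu_{i,j})Q_{i,j}\geq0$ on $\cK_n$. In that case it equals the last sum. Linear programming duality gives \eqref{dual}.

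\subsection{Proof of the upper bound in Theorem~\ref{thm:twosided}}

\begin{lemma}
\label{lem:graph}
Let $G$ be a graph on $\{1,\dots,n\}$, $n\geq3$, and let $\tau,\eta>0$. There is a process with $I_{i,j}=\tau$ on the edges of $G$, $I_{i,j}=0$ on all other pairs, and $\cT\leq(2n-4)\tau+\eta$.
\end{lemma}

\begin{proof}
If $G$ has no edges, use constants. If $G$ is complete, use $n$ copies of a variable of entropy $\tau$, for which $\cT=(n-1)\tau\leq(2n-4)\tau$. From now on $G$ has both an edge and a non-edge.

\emph{Subspaces.} Let $q$ be an odd prime, and let $V$ be the space of functions $\{0,1\}^n\to\mathbb F_q$, of dimension $d=2^n$. Define operators of Jordan--Wigner type by
\begin{equation*}
(P_if)(x)=s_i(x)\,f(x\oplus e_i),\qquad s_i(x)=\prod_{j<i,\ \{i,j\}\notin G}(-1)^{x_j},
\end{equation*}
where $x\oplus e_i$ is $x$ with its $i$th bit flipped. The sign $s_i$ depends only on coordinates below $i$, so $P_i^2=1$. For $j<i$, flipping $x_i$ leaves $s_j$ unchanged, while flipping $x_j$ changes $s_i$ exactly when $\{i,j\}\notin G$. Thus $P_i$ and $P_j$ commute on edges and anticommute on non-edges.

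Let $V_i=\{f:P_if=f\}$. An element of $V_i$ is determined by its values on $\{x_i=0\}$, and these are arbitrary, so $\dim V_i=d/2$. On a non-edge, any $f\in V_i\cap V_j$ satisfies $f=P_iP_jf=-P_jP_if=-f$. Hence $V_i\cap V_j=0$ and $V_i+V_j=V$. On an edge, an element of $V_i\cap V_j$ is determined by its values on $\{x_i=x_j=0\}$. These are again arbitrary: if $g$ is supported on that set, then $(1+P_i)(1+P_j)g$ lies in $V_i\cap V_j$ and agrees with $g$ there. So $\dim(V_i\cap V_j)=d/4$.

\emph{Random variables.} Draw a linear functional on $V$ uniformly at random, and let $X_i$ be its restriction to $V_i$. Any subfamily of the $X_i$ is uniform on its support, with entropy $\log q$ times the dimension of the sum of the corresponding subspaces. With $\ell=(d/4)\log q$, this gives
\begin{equation*}
H(X_i)=2\ell,\qquad H(X_1,\dots,X_n)=4\ell,\qquad
H(X_i,X_j)=\begin{cases}3\ell,&\{i,j\}\in G,\\ 4\ell,&\{i,j\}\notin G.\end{cases}
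\end{equation*}

\emph{Rescaling.} Let $p$ be this distribution and $\pi$ the product of its single-variable marginals. For $\theta\in[0,1]$, the mixture $p_\theta=\theta p+(1-\theta)\pi$ has the same single-variable marginals, and the variables on each non-edge remain independent. On an edge, the marginal of $p$ is uniform on $2^{3\ell}$ of the $2^{4\ell}$ possible pairs. The mutual information under $p_\theta$ is therefore the same continuous function $\gamma(\theta)$ for all edges, with $\gamma(0)=0$ and $\gamma(1)=\ell$.

The entropy of a mixture is at least the average entropy of its two components, and exceeds that average by at most the binary entropy $h_2(\theta)$. Hence
\begin{equation*}
\gamma(\theta)\geq\theta\ell-h_2(\theta),\qquad
\cT(p_\theta)\leq2n\ell-4\ell\theta-2n\ell(1-\theta)=(2n-4)\,\theta\ell.
\end{equation*}
Take $q$ so large that $\ell\geq\tau$, and choose $\theta$ with $\gamma(\theta)=\tau$. Then $\cT(p_\theta)\leq(2n-4)[\tau+h_2(\theta)]$ and $\theta\leq(\tau+1)/\ell$. As $q\to\infty$ we have $h_2(\theta)\to0$, which proves the lemma.
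\end{proof}

Now let $Q$ attain the minimum in \eqref{eps}. Let $t_1<\dots<t_k\leq\eps(I)$ be the distinct positive entries of $I-Q$, and put $t_0=0$. For $l=1,\dots,k$, apply Lemma~\ref{lem:graph} with $\tau=t_l-t_{l-1}$ to the graph of pairs with $I_{i,j}-Q_{i,j}\geq t_l$. Run these $k$ processes and a Markov chain realizing $Q$ independently, and let $X_i$ be the tuple of their values at time $i$.

Mutual informations and $\cN$ are additive over independent processes. The resulting process therefore has exactly the array $I$. The Markov chain contributes nothing to $\cN$, and each other component has $\cN\leq\cT$. In total,
\begin{equation*}
\cN\leq(2n-4)\,t_k+k\eta\leq(2n-4)\,\eps(I)+k\eta.
\end{equation*}
Letting $\eta\to0$ proves the upper bound. The examples of Sec.~\ref{sec:beyond} complete the proof of Theorem~\ref{thm:twosided}. \qed

\subsection{Proof of the limitation on finite lists (Theorem~\ref{thm:finite})}

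Let $E=\{1,2,3,4\}$, and write $Y_K=(Y_u:u\in K)$ for $K\subseteq E$. We use two published results.

\begin{enumerate}
\item The closure of the set of entropy vectors $(H(Y_K))_{K\subseteq E}$ is a convex cone \cite{yeung2008}, and this cone is not polyhedral \cite{matus2007}.
\item Suppose that $\sum_K\beta_KH(Y_K)\geq0$ holds for all random variables. Then the numbers $z_u=\sum_{K\ni u}\beta_K$ are nonnegative, and the inequality remains valid when $\sum_uz_uH(Y_u|Y_{E\setminus\{u\}})$ is subtracted from its left side \cite{chan2003}.
\end{enumerate}

The list $\cL$ has finitely many instances on the subsets of $E$. The functions on these subsets that obey $\cL$ thus form a polyhedral cone containing all entropy vectors. By the first result, one such function $r$ lies outside their closure, and so violates a valid homogeneous linear inequality. The function $r$ is monotone and submodular, since it obeys all instances of $I(U:V|W)\geq0$. By monotonicity, the subtraction in the second result preserves the violation. We obtain a valid inequality $\sum_K\beta_KH(Y_K)\geq0$ with
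\begin{equation}
\label{balanced}
\sum_{K\ni u}\beta_K=0\quad(u\in E),\qquad\qquad
\delta:=-\frac{\sum_K\beta_K\,r(K)}{9\sum_K|\beta_K|}>0.
\end{equation}
Put $\kappa_1=\sum_{\emptyset\neq L\subseteq E}r(L)>0$. Both $\delta$ and $\kappa_1$ are independent of $n$.

\emph{The data.} Let $R=\lfloor n/15\rfloor\geq2$. Divide the first $15R$ times into fifteen consecutive blocks of length $R$, one for each nonempty $L\subseteq E$. Give time $i$ the label $L_i$ of its block, and give the remaining times the empty label. Define
\begin{equation*}
I_{i,j}=r(L_i)+r(L_j)-r(L_i\cup L_j)\geq0.
\end{equation*}
Within the block of $L$ all entries equal $r(L)$. There are fourteen boundaries between blocks, so
\begin{equation}
\label{pathsum}
(R-1)\kappa_1\leq\sum_iI_{i,i+1}\leq(R-1)\kappa_1+14\,r(E).
\end{equation}
The function $h(A)=r(\bigcup_{i\in A}L_i)$ has these mutual informations. It obeys $\cL$, because each instance of $\cL$ for $h$ is an instance for $r$. Its total correlation is $R\kappa_1-r(E)$. By \eqref{pathsum}, $\cN_{\cL}(I)\leq\kappa_1$.

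\emph{The cost of a round.} Consider any actual process with the array $I$. By \eqref{delete}, we may discard the times with the empty label. Let $Z_L^t$ be the $t$th variable in the block of $L$, and call $Z^t=(Z_L^t)_L$ the $t$th round. For $t\geq2$, define
\begin{equation*}
\Delta_t=\sum_LH(Z_L^t)-H(Z^t|Z^1,\dots,Z^{t-1})-\kappa_1.
\end{equation*}
The total correlation equals that of the first round plus $\sum_{t\geq2}(\kappa_1+\Delta_t)$. By \eqref{pathsum},
\begin{equation}
\label{rounds}
\cN\geq\sum_{t=2}^R\Delta_t-14\,r(E).
\end{equation}
We will show that $\Delta_t\geq\delta$. Fix $t\geq2$ and drop it from the notation.

For any ordering of the round, $\kappa_1+\Delta$ is the sum over $L$ of the mutual information between $Z_L$ and everything before it, earlier rounds included. The term of $L$ is at least $r(L)$, since the previous round contains a variable with the same label. Thus $\Delta\geq0$. Placing $Z_L$ last shows that its mutual information with the rest of the round is at most $r(L)+\Delta$. Consequently, for any collections $U,V$ of variables of the round other than $Z_L$,
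\begin{equation}
\label{screen}
I(Z_L:U)\geq r(L)\quad\Longrightarrow\quad I(Z_L:V|U)\leq\Delta.
\end{equation}

\emph{Recovering $r$.} Let $Y_u=Z_{\{u\}}$, and write $r(u)=r(\{u\})$. We claim that, for nonempty $K\subset E$ and $s\notin K$,
\begin{equation}
\label{close}
\big|I(Y_s:Y_K)-I(Y_s:Z_K)\big|\leq3\Delta.
\end{equation}
For $|K|=1$ there is nothing to prove. Otherwise write $K=\{u_1,\dots,u_k\}$ with $2\leq k\leq3$, and let $K_j=\{u_1,\dots,u_j\}$. The data give $I(Y_{u_j}:Z_K)=r(u_j)$, so \eqref{screen} yields
\begin{equation*}
I(Y_s:Y_K)\leq I(Y_s:Z_K)+\sum_{j=1}^kI(Y_{u_j}:Y_s|Z_K,Y_{K_{j-1}})\leq I(Y_s:Z_K)+3\Delta.
\end{equation*}
In the other direction, \eqref{two} gives, for $2\leq j\leq k$,
\begin{equation*}
I(Z_{K_j}:Z_{K_{j-1}},Y_{u_j})\geq r(K_{j-1})+r(u_j)-\big[r(K_{j-1})+r(u_j)-r(K_j)\big]=r(K_j).
\end{equation*}
Recall that $Z_{K_1}=Y_{u_1}$. Using \eqref{screen} again,
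\begin{equation*}
I(Y_s:Z_K)\leq I(Y_s:Y_K)+\sum_{j=2}^kI(Z_{K_j}:Y_s|Y_K,Z_{K_1},\dots,Z_{K_{j-1}})\leq I(Y_s:Y_K)+2\Delta.
\end{equation*}
This proves \eqref{close}.

The data prescribe $I(Y_s:Z_K)=r(s)+r(K)-r(K\cup\{s\})$. Building a set one element at a time, and using \eqref{close} at most three times, we obtain
\begin{equation*}
\Big|H(Y_K)-r(K)-\sum_{u\in K}\big[H(Y_u)-r(u)\big]\Big|\leq9\Delta\qquad(K\subseteq E).
\end{equation*}
When these relations are combined with the coefficients $\beta_K$, the sums over $u$ cancel by \eqref{balanced}. Hence
\begin{equation*}
0\leq\sum_K\beta_KH(Y_K)\leq\sum_K\beta_K\,r(K)+9\Delta\sum_K|\beta_K|,
\end{equation*}
which says that $\Delta\geq\delta$. By \eqref{rounds}, $\cN_*(I)\geq(\lfloor n/15\rfloor-1)\delta-14\,r(E)$. For all sufficiently large $n$ this is at least $\kappa_2n$, with $\kappa_2=\delta/16$. \qed

\end{document}
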